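# The Price of a Fixed Lease in Cloud Caches: One Request, and How to Pay Less

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much latency a cloud cache loses because its leased size must be respected at every instant and not only on average. We use the restless bandit model of Xiong, Wang, Yan and Li, in which the averaged problem is a linear program (LP), and we let the load grow. We show that the Whittle index policy keeps, in the limit, exactly one more request waiting than the LP. This constant does not depend on the number of contents, the cache size, or the rates. It is generally not the best possible. We determine the least achievable excess in closed form and design a tilted index policy that attains it. When a catalog of identical contents grows with the load, the constant becomes an explicit periodic function with mean one. It follows that the best lease differs from the LP lease by a newsvendor safety stock, whose critical fractile is set by two adjacent Whittle indices.**

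## I. Introduction

A content provider that leases cloud storage commits to a cache size for a whole frame, such as an hour or a day. Xiong, Wang, Yan and Li [1] model the resulting problem as a restless multi-armed bandit (RMAB). Requests accumulate for each content and are served in parallel while that content is cached. Their *fluid Whittle index policy* takes the lease from an LP and fills it according to Whittle's index [2].

The LP has a direct meaning in the cloud. It constrains only the average storage, so it describes a perfectly elastic cache that is billed for what it holds. Its distance from the true optimum is therefore the price of a fixed lease. Existing theory bounds this distance as the number of contents grows with their loads held fixed. It does not tell us what a given catalog pays when it becomes busy.

In this paper, we ask: *how many additional requests does a fixed lease keep waiting?* As the load grows, the number of waiting requests and its fluctuations both diverge. Nevertheless, we show in Section IV that the answer under the Whittle index policy converges to exactly one request in the entire system.

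We then show that the optimal excess is a constant $\gamma\le1$, determined by the angle between two explicit vectors. The constant can be arbitrarily small. It equals one exactly when the product of request rate and delivery rate is the same for all contents that compete for storage. A *tilted index policy*, no harder to run than Whittle's, attains $\gamma$.

In Section V, we let a catalog of identical contents grow with the load. We obtain one formula for the optimal excess, which passes from one request to a square-root law in the catalog size. It yields a correction to the dimensioning rule of [1].

## II. Related Work

We review the two closest areas and then describe the origins of our methods.

**Cache Dimensioning.** Elastic provisioning based on time-to-live caches was studied in [3]. Our model and the rule of leasing the LP optimum come from [1]. The same queues appear in [4], where monotonicity of the index formula is a hypothesis. Experiments with two services in [5] found Whittle's policy close to optimal across loads. Our first-order allocation is the square-root rule familiar from broadcast scheduling [6]. Our lease correction is analogous to square-root staffing [7], although it is of smaller order.

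**Restless Multi-Armed Bandit.** Guarantees for the long-run average cost mostly concern $N\to\infty$ arms with fixed or uniformly controlled dynamics. The total gap to the LP is $o(N)$ under a global attractor condition [8], [9], and $O(\sqrt N)$ for fully heterogeneous mixing arms [10]. It is exponentially small under non-degeneracy and stability conditions [11], [12], and $O(1)$ under their analogues for several constraints [13]. Gast, Gaujal and Yan [11] identified the singular budgets at which order $\sqrt N$ can occur. They computed the constant in an example whose transitions do not depend on the actions. For a fixed number of queues with abandonment, first-order optimality of Whittle's policy in extreme traffic regimes was studied in [14]. To our knowledge, these and related works do not determine the optimal cost, or the cost of Whittle's policy, up to a vanishing additive error for a fixed heterogeneous catalog.

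**Our Approach.** We use the steady-state drift method of Eryilmaz and Srikant [15] and Stein's method in the manner of [16]. The tilted policy is a queue-ratio rule in the sense of [17], applied to deviations from fluid levels. The ingredients specific to this model are an exact cost identity, a workload made of harmonic numbers, and an entropy estimate for the empirical tail of the queue lengths.

## III. Model and Problem Formulation

### A. System Model

The problem in [1] separates across frames, so we consider one frame. There are $N$ contents of unit size. Requests for content $n$ arrive as a Poisson process of rate $\lambda_n$. While the content is cached, each outstanding request for it completes at rate $\mu_n$. Put $\tau_n=1/\mu_n$ and $\rho_n=\lambda_n\tau_n$. As in the stationary distributions of [1], queues are not truncated.

### B. System Dynamics

Let $S_n$ be the number of outstanding requests, and let $A_n\in\{0,1\}$ indicate whether content $n$ is cached. The generator is
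$$\mathcal Lf=\sum_n\lambda_n\big[f(\mathbf S+\mathbf 1_n)-f(\mathbf S)\big]+\sum_n\mu_nS_nA_n\big[f(\mathbf S-\mathbf 1_n)-f(\mathbf S)\big],$$
where $\mathbf 1_n$ is the $n$-th unit vector. A *steady state* is a law of $(\mathbf S,\mathbf A)$ with finite *latency* $\mathbb E\sum_nS_n$ such that
$$\mathbb E[\mathcal Lf]=0\tag{1}$$
for every finitely supported $f$. By truncation, (1) extends to every $f$ whose absolute jumps, weighted by their rates, are integrable.

If a nonanticipative policy has finite long-run latency, its time-averaged laws have a limit point that is a steady state with no larger latency. Lower bounds for steady states therefore apply to all policies.

### C. Problem Formulation

Let $V(B)$ be the infimum of the latency subject to $\sum_nA_n\le B$ almost surely. Let $L(B)$ be the infimum subject to $\mathbb E\sum_nA_n\le B$, which is the LP of [1]. Dimensioning minimizes $V(B)+c_bB$, where $c_b$ is the storage price in units of latency cost. The fluid lease minimizes $L(B)+c_bB$.

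For an integer $1\le B<N$, define the *load level* $w$, the shares $p_n$ and the fluid queue lengths $s_n$ by
$$p_n=\min\{1,\sqrt{\rho_n/w}\},\qquad\sum_np_n=B,\qquad s_n=\rho_n/p_n.$$

**Assumption 1.** *For a fixed $\delta>0$, each content is either* pinned, *meaning $\rho_n\ge(1+\delta)w$, or* shared, *meaning $\delta\le p_n\le1-\delta$ and $\delta\le\mu_n\le1/\delta$.*

We let $w\to\infty$ under this assumption, always with $N\le w^2$. This includes multiplying all request rates of any fixed catalog by a growing factor, except in the boundary case where some $\rho_n$ equals $w$.

Let $M$ be the number of shared contents. **From now on, unmarked sums run over shared contents.** The number of slots left for them is $B_0=\sum p_n$. Constants $c,C>0$ and those in $O(\cdot)$ depend only on $\delta$ and on the order of any moment involved. A quantity is *negligible* if it is $O(w^{-k})$ for every $k$.

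## IV. The Price of a Fixed Lease

### A. The Whittle Index

Fix one content and let $Y$ be Poisson with mean $\rho$. The threshold policy $R$ caches the content exactly when $S>R$. Its stationary law $\pi_R$ is that of $Y$ given $Y\ge R$ [1]. Write $m_R$ for the mean of $\pi_R$. The storage used is $\sigma_R=\rho/m_{R+1}$. The Whittle index is the price at which adjacent thresholds tie:
$$W(0)=0,\qquad W(j)=\frac{m_j-m_{j-1}}{\sigma_{j-1}-\sigma_j}.$$

**Proposition 1.** *The index is strictly increasing, and*
$$W(j)=\frac{j\,\omega_j}{\rho}\ge j,\qquad\omega_j=\frac{\mathbb E[Y(Y-j)^+]}{\mathbb E[(Y-j)^+]}.$$
*For average storage in $(0,\sigma_0]$, the least latency of the content is given by the convex polygon through the points $(\sigma_R,m_R)$.*

Let $V_W(B)$ be the steady-state latency when the $B$ contents with the largest $W_n(S_n)$ are cached, with any fixed tie-breaking rule.

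### B. Cost and Workload

For shared contents define
$$X_n=S_n+1,\qquad\xi_n=X_n-s_n,\qquad u_n=\rho_n/X_n,$$
$$U=\sum u_n,\qquad Q=\sum\frac{\xi_n^2}{X_n},\qquad D=B_0-\sum A_n\mathbb 1\{S_n>0\}.$$
Put $L_0=wB_0-M+\sum_{n\text{ pinned}}\rho_n$.

**Proposition 2.** *The latency of every steady state equals*
$$L_0+\mathbb EQ+w\,\mathbb ED+\sum_{n\text{ pinned}}\mathbb E[S_n(1-A_n)].\tag{2}$$
*Under the hard constraint, it is at least $L_0+\mathbb EQ+\frac\delta2w\,\mathbb E|D|$, up to a negligible term. Moreover, $L(B)=L_0+O(N/w)$.*

Let $H(j)=\sum_{i\le j}1/i$. Clearing $j$ requests for content $n$ takes $\tau_nH(j)$ units of cache time on average. We use the centered workload
$$Z=\sum\tau_nh_n(S_n),\qquad h_n(j)=H(j)-H(\lfloor s_n\rfloor)+\frac{\lfloor s_n\rfloor+1-s_n}{s_n}.$$
Its drift, and half its rate of squared jumps, are
$$\mathcal LZ=U-B_0+D,\qquad q=\frac12\sum\tau_n\Big(\frac{u_n}{X_n}+\frac{A_n\mathbb 1\{S_n>0\}}{S_n}\Big).\tag{3}$$
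The drift does not depend on which nonempty shared contents occupy the slots.

### C. The Excess of the Whittle Index Policy

**Theorem 1.** *Under Assumption 1 with $N\le w$,*
$$V_W(B)-L(B)=1+O\big(\sqrt{N/w}\big).$$

### D. The Tilted Index Policy

**Definition 1.** *(Tilted Index Policy) Keep all pinned contents cached. Fill the other $B_0$ slots with the shared contents having the largest values of*
$$\frac{S_n-s_n}{e_n},\qquad e_n=p_n+\tau_n\sqrt{\frac{B_0}{\sum_m\tau_m^2/p_m}}.\tag{4}$$

Denote its latency by $V_T(B)$, and set
$$\gamma=\frac{2\sum\tau_n}{\sum\tau_n+\sqrt{\big(\sum\sqrt{\rho_n}\big)\big(\sum\tau_n^2/\sqrt{\rho_n}\big)}}.\tag{5}$$

**Theorem 2.** *Under Assumption 1 with $N\le w$,*
$$V_T(B)-L(B)=\gamma+O\big(\sqrt{N/w}\big),$$
$$V(B)-L(B)=\gamma+O\big(\sqrt{N/w}+w^{-1/6}\big).$$

*Proof Outline:* A policy that ranks contents by $\xi_n/e_n$ keeps $\boldsymbol\xi$ near the line spanned by $\mathbf e$. Applying (1) to $Z^2$ determines the variance along that line, and (2) then gives the excess
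$$\mathcal C(\mathbf e)=\frac{\big(\sum\tau_n\big)\big(\sum e_n^2/p_n\big)}{\big(\sum e_n\big)\big(\sum\tau_ne_n/p_n\big)}.\tag{6}$$
Whittle's policy selects $\mathbf e=\mathbf p$, for which every factor cancels. The choice (4) gives $\gamma$. A truncated workload identity shows that no policy does better. Appendices B and C give the proofs.

**Remark 1.** *By Cauchy–Schwarz, $\gamma\le1$, with equality exactly when $\lambda_n\mu_n$ is the same for all shared contents. For any other fixed catalog, the optimality gap of Whittle's policy converges to $1-\gamma>0$. Whittle's index sees only $\rho_n$. The tilt places more of the workload fluctuation on slowly delivered contents.*

## V. Dimensioning for Growing Catalogs

We now take identical contents, so that $p=B/N$, $s=\rho/p$ and $w=s/p$. Let
$$\nu=\frac Ns,\qquad\theta=s-\frac1{1-p},\qquad\psi(t)=\{t\}(1-\{t\}),$$
where $\{t\}$ is the fractional part. Let $G$ be standard normal, with density $\phi$ and distribution function $\Phi$. Define
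$$\Gamma(\nu,\theta)=1+\nu\,\mathbb E\big[\psi(\theta+G/\sqrt\nu)-\psi(\theta)\big]=2\sqrt\nu\sum_{j\in\mathbb Z}\mathbb E\big(G-\sqrt\nu\,|\theta-j|\big)^+.\tag{7}$$
The two expressions agree because $x^2+\psi(\theta+x)$ is piecewise linear, with a slope increase of $2$ at each point $x=j-\theta$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. As $w\to\infty$, uniformly over $\delta\le p\le1-\delta$ and $N\le w^{2-\varepsilon}$, both $V(B)-L(B)$ and $V_W(B)-L(B)$ equal*
$$\Gamma(\nu,\theta)+o(1+\sqrt\nu).$$

**Remark 2.** *For every $\nu$, the function $\Gamma(\nu,\cdot)$ has period one and mean exactly one. It tends to $1$ as $\nu\to0$. As $\nu\to\infty$, it grows like $\sqrt{2\nu/\pi}$ at integer $\theta$ and decays exponentially elsewhere. Thus a larger catalog concentrates the single request at the singular budgets of [11]. The error term in Theorem 3 does not resolve the exponentially small values.*

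The fluid lease selects such a budget. If $W(R)<c_b<W(R+1)$, Proposition 1 shows that $L(B)+c_bB$ is minimized at the vertex $B^\star=N\sigma_R$. Put
$$\kappa=\frac{W(R+1)-c_b}{W(R+1)-W(R)},\qquad z_\kappa=\Phi^{-1}(\kappa),\qquad\nu_0=\frac N{\sqrt{\rho c_b}}.$$

**Corollary 1.** *Let $c_b\to\infty$ and $N/c_b\to\infty$, with $N\le c_b^{2-\varepsilon}$. Suppose that $\sqrt{\rho/c_b}$ and $\kappa$ lie in $[\delta,1-\delta]$. Every optimal lease satisfies*
$$B=B^\star+(z_\kappa+o(1))\sqrt{B^\star/c_b}.$$
*The optimal total cost exceeds the LP optimum by $(2\phi(z_\kappa)+o(1))\sqrt{\nu_0}$, and Whittle's caching rule attains this expansion at that lease. At the rounded fluid lease, the excess is $(2\phi(0)+o(1))\sqrt{\nu_0}$, even with optimal caching.*

Hence the loss from using the fluid lease diverges whenever $\kappa$ stays away from $1/2$. Theorem 3 and Corollary 1 are proved in Appendix D.

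## VI. Numerical Results

The following numbers evaluate (5) and (7); they are not simulations.

The synthetic catalog of [1] has 100 contents, Zipf exponent $0.6$ and a common delivery rate. It has no pinned contents for $B\le35$, and there $\gamma\approx0.98$. Unequal delivery rates matter more. For $M$ equally loaded contents, one of which is delivered much more slowly than the rest, $\gamma$ approaches $2/(1+\sqrt M)$.

The table shows the concentration described in Remark 2.

| $\Gamma(\nu,\theta)$ | $\theta=0$ | $\theta=1/4$ | $\theta=1/2$ |
|---|---|---|---|
| $\nu\to0$ | 1 | 1 | 1 |
| $\nu=1$ | 1.17 | 0.98 | 0.92 |
| $\nu=4$ | 1.66 | 0.92 | 0.67 |
| $\nu=16$ | 3.19 | 0.67 | 0.14 |

## VII. Conclusion

We determined the price of a fixed lease in a busy cloud cache. It is one request under Whittle's policy and $\gamma$ requests under the best policy. For growing catalogs of identical contents, we found the optimal excess and the resulting safety stock. Our results do not cover heterogeneous catalogs with $N$ comparable to $w$, or the limit $N\to\infty$ at fixed load.

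## Appendix A: Proofs of Propositions 1 and 2

Applying (1) to $\mathbb 1\{S_n\ge j\}$ gives $\rho_n\mathbb P(S_n=j-1)=j\,\mathbb P(S_n=j,A_n=1)$. Therefore
$$\mathbb E[A_n\mathbb 1\{S_n>0\}g(S_n)]=\mathbb E\Big[\frac{\rho_n}{S_n+1}\,g(S_n+1)\Big]\tag{8}$$
whenever $g\ge0$ or either side converges absolutely. In particular, $\mathbb E[S_nA_n]=\rho_n$.

The same relation shows that the density of $S_n$ with respect to the Poisson law is nondecreasing. Hence its law is a mixture of the $\pi_R$ and stochastically dominates the Poisson law. In every steady state, the event
$$\mathcal E_0=\{S_n\ge\rho_n/2\text{ for all shared }n,\quad S_n\ge(1+\delta/2)w\text{ for all pinned }n\}$$
therefore fails with negligible probability.

**Proof of Proposition 1.** Put $u(i)=\rho/(i+1)$. By (8), $\sigma_R$ is the mean of $u$ under $\pi_R$. Since $\pi_{j-1}$ is a mixture of $\pi_j$ and the point mass at $j-1$,
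$$W(j)=\frac{\mathbb E(Y+1-j)^+}{\mathbb E(u(j-1)-u(Y))^+}=\frac{j\,\mathbb E(Y+1-j)^+}{\rho\,\mathbb E[(Y+1-j)^+/(Y+1)]}.$$
The identity $\rho\,\mathbb Eg(Y+1)=\mathbb E[Yg(Y)]$ gives the stated formula.

The weights $(y-j)^+$ increase in $y$, and they increase with $j$ in likelihood ratio order. Hence $\omega_j\ge\rho$ and $\omega_j$ is nondecreasing. It follows that $W$ is strictly increasing and the polygon is convex. Finally, every steady-state law of $S$ is a mixture of the $\pi_R$. By (8), it uses at least the corresponding mixture of the $\sigma_R$ in storage, and mixing the threshold steady states attains this amount. ∎

Since $s_n=wp_n$ for shared contents, direct calculation gives
$$p_n-u_n=\frac{p_n\xi_n}{X_n},\qquad\xi_n=\frac{\xi_n^2}{X_n}+w(p_n-u_n).\tag{9}$$

**Lemma 1.** *Fix a shared content, and put $b=p/(1-p)^2$ and $\theta=s-1/(1-p)$.*

*(i) For $j\ge(1-\delta/2)s$, both $m_j$ and $\omega_j$ equal $j+O(1)$.*

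*(ii) For $j=s+O(1)$, we have $W(j+1)-W(j)=2/p+O(1/w)$.*

*(iii) The mixture of adjacent thresholds with storage $p$ satisfies $\mathbb E[\xi^2/X]=(b+\psi(\theta))/s+O(w^{-2})$. If $p=\sigma_R$, then $\theta=R+O(1/w)$.*

*Proof.* In (i), successive Poisson probabilities beyond $j$ have ratio at most $1-\delta/2$, which gives the claim.

For $j=s+O(1)$, the ratio $\mathbb P(Y=j+i)/\mathbb P(Y=j)$ differs from $p^i$ by $O(i^2(1-\delta/2)^i/w)$. Thus each moment of $Y-j$ under $\pi_j$ is within $O(1/w)$ of that of the geometric law with mean $p/(1-p)$ and variance $b$. In particular, $\omega_{j+1}-\omega_j=1+O(1/w)$, which gives (ii).

For (iii), choose $R$ with $m_{R+1}\le s<m_{R+2}$. Then $R=s+O(1)$ by (i). Let $a$ be the weight of threshold $R+1$ in the mixture. Since $\mathbb Eu=p$, (9) gives $\mathbb E\xi=O(1/w)$, that is, $R+a=\theta+O(1/w)$. Hence $\mathbb E\xi^2=b+a(1-a)+O(1/w)=b+\psi(\theta)+O(1/w)$. Replacing $X$ by $s$ in $\mathbb E[\xi^2/X]$ costs $O(w^{-2})$. ∎

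**Proof of Proposition 2.** By (8), $\mathbb EU=B_0-\mathbb ED$. Summing (9), and using $\mathbb E[S_nA_n]=\rho_n$ for pinned contents, gives (2).

Let $J$ be the number of uncached pinned contents. Up to a negligible term, the last sum in (2) is at least $(1+\delta/2)w\,\mathbb EJ$. The hard constraint gives $J\ge D^-$, which proves the second assertion. The averaged constraint gives $\mathbb EJ\ge-\mathbb ED$, so $L\ge L_0$ up to a negligible term. For the upper bound, always cache the pinned contents and apply Lemma 1(iii) to the others. ∎

We also record a bound on the workload. The difference $h_n(S_n)-\xi_n/s_n$ is a sum of at most $|\xi_n|+1$ terms $\pm(1/j-1/s_n)$, with $j$ between $X_n$ and $s_n$. Therefore
$$\Big|h_n(S_n)-\frac{\xi_n}{s_n}\Big|\le\frac{2\xi_n^2+1}{s_nX_n}.\tag{10}$$

## Appendix B: Proof of Theorem 1 and the Cost of the Tilted Policy

**A Common Description.** Both policies cache the $B_0+J$ shared contents with the largest values of functions $I_n=I_n(S_n)$ satisfying
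$$I_n=\max\{\xi_n/e_n,\,-\delta w/4\}+O(1),\qquad c\le e_n\le C.\tag{11}$$
For the tilted policy, clip (4) from below and note that $J=0$. For Whittle's policy, take $e_n=p_n$ and
$$I_n=\max\{\sqrt{wW_n(S_n)}-w,\,-\delta w/4\}.$$
Then (11) follows from Lemma 1(i) and monotonicity of $W_n$.

Let $\Theta$ be the smallest $I_n$ among cached shared contents. If a pinned content $m$ is uncached, every cached shared content has $W_n(S_n)\ge W_m(S_m)\ge S_m$. Thus, on $\mathcal E_0$, $J>0$ implies $\Theta\ge cw$.

These properties make the total departure rate tend to infinity with the state, so Foster's criterion gives a stationary law. Some cached shared queue has length at least $c\max S_n-Cw$, where the maximum is over shared contents. By (8), $\mathbb E[A_nS_n^{k+1}]=\rho_n\mathbb EX_n^k$, so induction shows that all moments of shared queues are finite. For pinned $m$, the quantity $S_m(1-A_m)$ is bounded by a polynomial in $w$ and the shared queues. The latency is therefore finite.

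**Localization.** Let $f(x)=x|x|^{k-1}$ for an integer $k\ge1$. Since $\sum(A_n-p_n)=J$,
$$\sum(A_n-p_n)f(I_n)\ge\delta\sum|f(I_n)-f(\Theta)|+Jf(\Theta).$$
The negative part of $Jf(\Theta)$ has negligible mean. The increments of $I_n$ are bounded, so (8) and (9) give, omitting negligible terms,
$$\delta\,\mathbb E\sum|f(I_n)-f(\Theta)|+\mathbb E\sum\frac{p_n\xi_nf(I_n)}{X_n}\le C\,\mathbb E\sum u_n(1+|I_n|)^{k-1}.\tag{12}$$

Because $\xi_n\ge-w$, (11) gives $\xi_nf(I_n)\ge c|\xi_n|^{k+1}-C$. Put $E_k=\mathbb E\sum|\xi_n|^k/X_n$. Then $E_0\le CM/w$ by (8), and $E_{k+1}\le Cw(E_0+E_{k-1})$ by (12). Hence $E_{2k}\le CMw^{k-1}$.

By Markov's inequality, every polynomial in $w$ and the shared queues has negligible expectation outside
$$\mathcal E=\mathcal E_0\cap\{\max|\xi_n|\le w^{2/3}\}.$$
On $\mathcal E$ we have $J=D=0$, $u_n\le1$ and $I_n=\xi_n/e_n+O(1)$. By (2), the latency is $L_0+\mathbb EQ$ up to a negligible term. Pointwise estimates in the rest of this appendix are made on $\mathcal E$.

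**Concentration Near a Line.** Put $\Delta_n=1+|I_n-\Theta|$ and $\bar\Delta=\frac1M\sum\Delta_n$. Since $|f(x)-f(y)|\ge c|x-y|(|x|+|y|)^{k-1}$, (12) implies
$$\mathbb E\sum\Delta_n(\Delta_n+|\Theta|)^{k-1}\le C\,\mathbb E\sum(\Delta_n+|\Theta|)^{k-1}.$$
Absorb the terms with $\Delta_n\ge2C$ into the left side. Together with Jensen's inequality, this gives
$$\mathbb E\big[\bar\Delta(\bar\Delta+|\Theta|)^{k-1}\big]\le\frac1M\mathbb E\sum\Delta_n(\Delta_n+|\Theta|)^{k-1}\le C\,\mathbb E(1+|\Theta|)^{k-1}.\tag{13}$$

**Moments Along the Line.** Set
$$z=\frac{wZ}M,\qquad\alpha=\frac1M\sum\frac{\tau_ne_n}{p_n},\qquad\beta=\frac1M\sum e_n.$$
We have $\xi_n=e_n\Theta+O(\Delta_n)$. By (3), (9) and (10),
$$z=\alpha\Theta+O(\bar\Delta+\Theta^2/w),\qquad-\mathcal Lz=\beta\Theta+O(\bar\Delta+\Theta^2/w).\tag{14}$$
Here $\Theta^2/w=O(w^{-1/3}|\Theta|)$. The jumps of $z$ are bounded, and $(w/M)^2q=O(w/M)$. For even $k$, applying (1) to $z^k$ gives
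$$\mathbb E[z^{k-1}(-\mathcal Lz)]\le C\frac wM\,\mathbb E(1+|z|)^{k-2}.$$
By (13) and (14), it follows that
$$\mathbb E\Theta^k\le C\,\mathbb E(1+|\Theta|)^{k-1}+C\frac wM\,\mathbb E(1+|\Theta|)^{k-2}.$$
With $t=1+\sqrt{w/M}$, Hölder's inequality and (13) yield, for every $k$,
$$\mathbb E|\Theta|^k\le Ct^k,\qquad\mathbb E\sum|\xi_n|^k\le CMt^k.\tag{15}$$

**The Constant.** Applying (1) to $z^2$ and using (8) gives the exact relation
$$\mathbb E[z(-\mathcal Lz)]=\frac{w^2}{M^2}\sum\tau_n\,\mathbb E\frac{\rho_n}{X_n^2}.$$
By (13)–(15), the left side is $\alpha\beta\,\mathbb E\Theta^2+O(t)$. The right side is $wM^{-2}\sum\tau_n+O(t/M)$. The same estimates give
$$\mathbb EQ=\frac{\mathbb E\Theta^2}w\sum\frac{e_n^2}{p_n}+O(Mt/w)=\mathcal C(\mathbf e)+O(Mt/w).$$
For $N\le w$, the error is $O(\sqrt{N/w})$. Since $\mathcal C(\mathbf p)=1$, Proposition 2 gives Theorem 1.

For the tilted policy, write $e_n=p_n+a\tau_n$ with $a^2\sum\tau_n^2/p_n=B_0$. Then $\sum\tau_ne_n/p_n=a^{-1}\sum e_n$ and $\sum e_n^2/p_n=2\sum e_n$. Hence
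$$\mathcal C(\mathbf e)=\frac{2a\sum\tau_n}{B_0+a\sum\tau_n}=\gamma.\qquad∎$$

## Appendix C: Proof of the Lower Bound in Theorem 2

It suffices to consider feasible steady states with latency at most $L_0+1$. Put $Q'=Q+\sum1/X_n$. Proposition 2 and (8) give $\mathbb EQ'=O(1)$ and $\mathbb E|D|=O(1/w)$. Define
$$y_n=\frac{\xi_n}{\sqrt{X_n}},\qquad\alpha_n=\frac{\tau_n}{\sqrt{Mp_n}},\qquad\beta_n=\sqrt{\frac{p_n}M},\qquad\zeta=\sqrt{\frac wM}\,Z.$$
Then $|\mathbf y|^2=Q$, the vectors $\boldsymbol\alpha,\boldsymbol\beta$ have bounded norms, and $\boldsymbol\alpha\cdot\boldsymbol\beta\ge\delta$. Since $|\xi_n-\sqrt{s_n}\,y_n|\le y_n^2$, equations (3), (9) and (10) give, in every state,
$$\zeta=\boldsymbol\alpha\cdot\mathbf y+O(Q'/\sqrt w),\qquad-\mathcal L\zeta=\boldsymbol\beta\cdot\mathbf y+O(Q/\sqrt w+\sqrt w\,|D|).\tag{16}$$

Let $K=w^{1/6}$, and let $F$ be a convex function with $F'(x)=\max\{-K,\min\{x,K\}\}$. The remainder $\mathcal LF(\zeta)-F'(\zeta)\mathcal L\zeta$ is nonnegative. On $\mathcal E_0\cap\{|\zeta|\le K-1\}$ it equals $wq/M$. The latter is $O(1)$ on $\mathcal E_0$ and $O(w^2)$ everywhere.

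We have $\mathbb E|\zeta|=O(1)$ and $\mathbb EX_n=s_n+O(\sqrt w)$. Therefore (1), (8), and the inequalities of Markov and Jensen give
$$\mathbb E[F'(\zeta)(-\mathcal L\zeta)]\ge\frac wM\sum\frac{\tau_n\rho_n}{(\mathbb EX_n)^2}-O(1/K)\ge\boldsymbol\alpha\cdot\boldsymbol\beta-O(w^{-1/6}).\tag{17}$$

In the other direction,
$$|F'(\zeta)-F'(\boldsymbol\alpha\cdot\mathbf y)|\le\min\{2K,CQ'/\sqrt w\}\le C\sqrt{KQ'}\,w^{-1/4}.$$
By (16), the left side of (17) is thus $\mathbb E[F'(\boldsymbol\alpha\cdot\mathbf y)\,\boldsymbol\beta\cdot\mathbf y]+O(w^{-1/6})$.

The quadratic form $(\boldsymbol\alpha\cdot\mathbf y)(\boldsymbol\beta\cdot\mathbf y)$ has largest eigenvalue $\frac12(\boldsymbol\alpha\cdot\boldsymbol\beta+|\boldsymbol\alpha||\boldsymbol\beta|)$. Also, $F'(x)$ is $x$ times a number in $[0,1]$. Consequently,
$$\mathbb EQ\ge\frac{2\,\boldsymbol\alpha\cdot\boldsymbol\beta}{\boldsymbol\alpha\cdot\boldsymbol\beta+|\boldsymbol\alpha||\boldsymbol\beta|}-O(w^{-1/6})=\gamma-O(w^{-1/6}).$$
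Proposition 2 and Appendix B complete the proof. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

Rescale time so that $\mu=1$. If $\nu\to0$, Theorem 3 follows from Theorems 1 and 2. By passing to subsequences, we may assume that $\nu$ is bounded below, and we allow constants to depend on that bound.

For an integer $k$, define the affine function $\ell_k$ and the upper envelope $\Lambda$ by
$$\ell_k(x)=x^2-(x+\theta-k)(x+\theta-k+1),\qquad\Lambda(x)=\max_k\ell_k(x)=x^2+\psi(\theta+x).$$
With $b=p/(1-p)^2$ and $g_k(S)=(S-k)(S-k+1)/(1-p)\ge0$, expansion shows that
$$\xi^2-b-\ell_k(\xi)=g_k(S)-p\,g_k(S+1).\tag{18}$$

By Proposition 1 and Lemma 1, $L=L_0+\nu(b+\psi(\theta))+O(\nu/w)$. It therefore suffices to compare $\mathbb EQ$ with
$$Q^\star=\nu\big(b+\mathbb E\Lambda(G/\sqrt\nu)\big).$$
We prove $\mathbb EQ\le Q^\star+o(\sqrt\nu)$ for Whittle's policy. We then prove $\mathbb EQ\ge Q^\star-o(\sqrt\nu)$ for every feasible steady state with latency at most $V_W$. By (2) and (15), all these steady states satisfy $\mathbb EQ'=O(\nu)$, $D\ge0$ and $\mathbb ED=O(\nu/w)$.

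**The Workload Is Gaussian.** Put $\bar\xi=\frac1N\sum\xi_n$ and $\zeta=Z/\sqrt\nu$. By (3), (9) and (10), both $\zeta-\sqrt\nu\,\bar\xi$ and $\mathcal L\zeta+p\zeta$ are $O((Q'/w+D)/\sqrt\nu)$. They therefore tend to zero in $L^1$. On $\mathcal E_0$, the jumps of $\zeta$ are $O(1/w)$ and $q/\nu=p+O((Q'+D)/N)$.

Taylor expansion in (1) now gives $\mathbb E[F''(\zeta)-\zeta F'(\zeta)]\to0$, uniformly over $F$ whose first three derivatives are bounded by $2$. The supremum of these expressions bounds the Wasserstein distance from $\zeta$ to $G$ [18, Theorem 3.1]. Hence
$$\sup_{f\ \text{1-Lipschitz}}|\mathbb Ef(\zeta)-\mathbb Ef(G)|\to0,\tag{19}$$
and the same holds for $\sqrt\nu\,\bar\xi$.

**Upper Bound.** Whittle's policy caches the $B$ longest queues. Write $\tilde O(x)$ for a quantity that is $O(w^\eta x)$ for every $\eta>0$. By (15), we may assume $\max|\xi_n|=\tilde O(1)$, at a negligible cost in all expectations below. The preceding computation then also applies to $F(\zeta)=\zeta^2$, and gives $\nu\,\mathbb E\bar\xi^2\to1$.

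Let
$$T_j=\#\{n:S_n\ge j\},\qquad r_j=\min\{T_j,B\}-pT_{j-1},\qquad t_j=T_j+K_0,$$
where $K_0=8/\delta^2$. The $r_j$ vanish outside the $\tilde O(1)$ levels $\min S_n<j\le\max S_n+1$. Sums over $j$ below are restricted to these levels.

Apply (1) to a function of $T_j$ whose increment from $T-1$ to $T$ is
$$j^{-1}\big[\log(T+K_0)+(j-s)\log(1/p)\big],$$
and add the resulting equations over all $j\ge1$. The count $T_j$ rises at rate $\rho(T_{j-1}-T_j)$ and falls at rate $j(\min\{T_j,B\}-\min\{T_{j+1},B\})$. Use $\rho/j=p+\tilde O(1/w)$ and $\log(1+1/t_j)\le1/t_j$. Summation by parts then gives
$$\mathbb E\sum_j\Big[r_j\log\frac{t_j}{pt_{j-1}}-\frac{t_{j-1}}{t_j}\Big]\le\tilde O(\nu).\tag{20}$$

We claim that each bracket is at least $r_j^2/(4t_{j-1})-C$. Put $r'=t_j-pt_{j-1}$. Then $r'\ge r_j+(1-p)K_0$, with equality if $r_j<0$. The logarithm has the sign of $r'$ and magnitude at least $|r'|/t_{j-1}$.

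- If $r_j\ge0$ or $r_j\le-2K_0$, the first term is at least $r_j^2/(2t_{j-1})$. Otherwise it is at least $-2K_0/p$, and $r_j$ is bounded.
- If $t_{j-1}/t_j>4/p$, then $r_j<-\frac34pt_{j-1}$. In that case $t_{j-1}/t_j\le t_{j-1}/K_0\le r_j^2/(4t_{j-1})$.

These observations prove the claim. By (20) and Cauchy–Schwarz, $\mathbb E\sum_j|r_j|=\tilde O(\sqrt{N\nu})$.

Now take $k=\max\{j:T_j>B\}$ and sum (18) over contents:
$$\sum\xi_n^2-Nb-N\ell_k(\bar\xi)=\sum_{n:A_n=0}g_k(S_n)+\sum_jr_j\big(g_k(j)-g_k(j-1)\big).$$
Uncached queues have length at most $k$, and $g_k$ vanishes at $k-1$ and $k$. Exactly $r_k/p$ queues are shorter than $k-1$. The right side is therefore $\tilde O(\sum_j|r_j|)$. Since $Q=\frac\nu N\sum\xi_n^2+\tilde O(\nu/w)$,
$$\mathbb EQ\le\nu\big(b+\mathbb E\Lambda(\bar\xi)\big)+\sqrt\nu\,\tilde O(\sqrt N/w).$$
The last term is $o(\sqrt\nu)$. As $\psi$ is 1-Lipschitz, (19) and $\nu\,\mathbb E\bar\xi^2\to1$ give the upper bound.

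**Lower Bound.** Higher moments are now unavailable, so we truncate. Let $K=w^{\varepsilon/8}$, and let $x$ be $\xi$ clipped to $[-K,K]$. For an integer $k=\theta+O(1)$, set
$$\tilde f(S)=x^2-b-\ell_k(x),\qquad\tilde g(S)=\sum_{i\ge0}p^i\tilde f(S+i).$$
Then $\tilde f(S)=\tilde g(S)-p\tilde g(S+1)$ and $|\tilde g|\le CK^2$.

The negative part of $\tilde g$ is negligible. Indeed, for $|\xi|\le K/2$, (18) gives $\tilde g=g_k+O(K^2p^{K/2})$. For $|\xi|>K/2$, the terms with $i\le K/4$ are positive, and $\tilde f\ge-b-\frac14$ everywhere.

The function $\xi\mapsto s\xi^2/(s+\xi)$ is convex, with slope at least $K$ in magnitude at $\pm K$. Therefore
$$s\xi^2/X\ge b+\ell_k(\xi)+\tilde f(S)-O(K^3/w).\tag{21}$$

Let $\Psi=\frac1N\sum\Psi_0(S_n)$, where $\Psi_0(j)-\Psi_0(j-1)=\tilde g(j)/j$ and $\Psi_0(\lfloor s\rfloor)=0$. By (9), up to a negligible term,
$$\frac1N\sum\tilde f(S_n)\ge-\mathcal L\Psi-CK^2Q'/N.\tag{22}$$
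Let $\chi:\mathbb R\to[0,1]$ have bounded first and second derivatives. We apply (1) to $\chi(\zeta)\Psi$, using three estimates.

- Since $(H(S)-H(\lfloor s\rfloor))^2\le C(1+\xi^2)/(sX)$, we have $\mathbb E\Psi^2=O(K^4/w^2)$.
- On $\mathcal E_0$ we have $(B-U)^2\le C\nu Q$, $D^2\le ND$ and $q\le C\nu$. Hence $\mathbb E(\mathcal L\chi(\zeta))^2=O(\nu)$.
- The products of the jumps of $\chi(\zeta)$ and $\Psi$, weighted by their rates, sum to $O(K^2q/(N\sqrt\nu))$.

Together these give $\mathbb E[\chi(\zeta)\mathcal L\Psi]=O(K^2\sqrt\nu/w)$. Since $K^3\nu/w\to0$, (21) and (22) yield
$$\mathbb E[\chi(\zeta)Q]\ge\nu\,\mathbb E\big[\chi(\zeta)\big(b+\ell_k(\zeta/\sqrt\nu)\big)\big]-o(\sqrt\nu).\tag{23}$$

Fix $\eta\in(0,1)$, and let $\bar z$ be $z$ clipped to $[-1/\eta,1/\eta]$. Obtain $\chi_k(z)$ by mollifying, at scale $\eta$, the indicator of $\{z:\lceil\theta+\bar z/\sqrt\nu\rceil=k\}$. These functions sum to one. Their number and derivatives are bounded in terms of $\eta$.

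Put $f_\eta(z)=\sqrt\nu\sum_k\chi_k(z)\ell_k(z/\sqrt\nu)$ and $d=\eta+(|z|-1/\eta)^+$. If $\chi_k(z)>0$, then $\ell_k$ touches $\Lambda$ within $d/\sqrt\nu$ of $z/\sqrt\nu$. Hence
$$0\le\sqrt\nu\,\Lambda(z/\sqrt\nu)-f_\eta(z)\le Cd(1+d),$$
and the Lipschitz constant of $f_\eta$ is bounded in terms of $\eta$. Summing (23) over $k$ and using (19) gives $\mathbb EQ\ge Q^\star-C\eta\sqrt\nu-o(\sqrt\nu)$. Letting $\eta\to0$ proves Theorem 3. ∎

**Proof of Corollary 1.** Lemma 1(i) gives $R=\sqrt{\rho c_b}+O(1)$ and $\sigma_R=\sqrt{\rho/c_b}+O(1/c_b)$. Write $B=B^\star+y\sqrt{B^\star/c_b}$.

For bounded $y$, we have $\nu/\nu_0\to1$. Lemma 1(iii) and the formula $\theta=\rho N/B-N/(N-B)$ give $\sqrt\nu(\theta-R)=-y+o(1)$. In particular, $B$ lies on one of the two linear pieces of $L$ adjacent to $B^\star$. By Lemma 1(ii),
$$L(B)+c_bB-L(B^\star)-c_bB^\star=2\sqrt{\nu_0}\big(\kappa y^-+(1-\kappa)y^++o(1)\big).$$
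Theorem 3 adds $2\sqrt{\nu_0}\big(\mathbb E(G-|y|)^++o(1)\big)$. Under either optimal or Whittle caching, the total excess is therefore
$$2\sqrt{\nu_0}\big((1-\kappa)y+\mathbb E(G-y)^++o(1)\big),$$
uniformly for bounded $y$.

Convexity of $L$ and the inequality $V\ge L$ confine the minimizers to bounded $y$. The function $(1-\kappa)y+\mathbb E(G-y)^+$ is strictly convex. It has minimum $\phi(z_\kappa)$ at $y=z_\kappa$ and value $\phi(0)$ at $y=0$. Rounding changes $y$ by $o(1)$, since $B^\star/c_b\to\infty$. ∎
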